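# Fewer measurements need denser matrices: the exact $l_0$ cost of non-adaptive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$ cost of a sensing matrix is its number of non-zero entries. Dutta and Grover showed that non-adaptive recovery of a one-sparse signal of length $N$ from $\Theta(\log N)$ noisy measurements costs $\Theta(N\log N)$ under an energy constraint. We determine the optimal cost over all matrices, with its leading constant, for $K$-sparse signals with $K$ fixed or growing as a power of $N$. We then find how this constant depends on the gap $\Delta$ between the sensing rate and the Gaussian capacity. The cost has order $\min\{K,\Delta^{-1/2}\}\,N\log(N/K)$, and we give the sharp constant in this inverse square-root law. For large $K$ and gaps below $K^{-2}$, the optimal fraction of non-zero entries climbs a staircase with levels $1/3,\ 7/15,\ 19/35,\dots$ With the same number of measurements and the same total energy, the optimal adaptive cost is $(1+o(1))N$.

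## I. Introduction

In compressed sensing, a $K$-sparse vector $x\in\mathbb R^N$ is to be recovered from
$$y=Ax+z,\qquad z\sim\mathcal N(0,I_M), \tag{1}$$
where $A$ is an $M\times N$ matrix. A non-adaptive strategy fixes $A$ in advance, while an adaptive strategy chooses each row after seeing the earlier outputs. Every non-zero entry of $A$ has to be stored and multiplied, so sparse matrices are attractive [2].

Dutta and Grover [1] proved that, for $K=1$, $M=\Theta(\log N)$ and suitably bounded column norms, a non-adaptive matrix needs $\Theta(N\log N)$ non-zero entries, whereas bisection needs $O(N)$. Their packing argument does not identify the constant. They also suggested that the cost becomes $\Theta(NK\log N)$ for $K$-sparse signals when $M=\Theta(K\log N)$.

In this paper we prove a finite-length lower bound for every matrix and every $K$, and we match it to first order. We then solve the resulting optimization problem near the smallest possible number of measurements. At a fixed gap to capacity the cost is $\Theta(N\log(N/K))$, with no factor of $K$. The leading constant has order $K$ exactly when the gap is $O(K^{-2})$.

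The closest work on $K$-sparse signals concerns particular ensembles. Wang, Wainwright and Ramchandran [3] gave necessary conditions for sparsified Gaussian matrices, and our converse follows their row-by-row use of Fano's inequality. Chaabouni and Gamarnik [4] gave sufficient conditions for approximate recovery with that ensemble when each row meets a diverging number of signal entries. Nelson and Nguyen [5] bounded column sparsity under the stronger requirement of restricted isometry. For $K=1$ the columns form a channel code, and our constant is given by the duty-cycle capacity of Zhang, Li and Guo [6]. We claim no new coding theorem in that case. For larger $K$, our decoding analysis combines multiple-access arguments [7], [8] with the usual expansion argument for sparse matrices [2].

Sason and Urbanke [9] studied density versus gap to capacity for parity-check matrices, where the growth is logarithmic. Gauss–Hermite channel inputs were introduced by Wu and Verdú [10], and ternary entries of density $1/3$ appear in the random projections of Achlioptas [11]. Lemma 2 below is a uniform form of the entropic Edgeworth expansion [12]. Lemma 4 is related to the stability of Cramér's theorem [13], but it bounds an atom of one of many summands. To our knowledge, the exact cost for general $K$, the inverse square-root law and the staircase are new.

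*Why should saving measurements make the matrix denser?* Near capacity, almost every measurement must be nearly Gaussian. If a row meets $\lambda\ll K$ signal entries on average, its output has a fourth cumulant of order at least $1/\lambda$, which wastes about $1/\lambda^2$ nats. Smaller gaps force the entries themselves to share more moments with a Gaussian, and this limits their mass at zero.

## II. Notation and Problem Formulation

Logarithms are natural, $H$ is the binary entropy function, and $C(P)=\frac12\ln(1+P)$. The variable $Z$ is standard normal, has density $\varphi$, and is independent of everything else. We write $f\ll g$ for $f=o(g)$. The columns of $A$ are $A_i$, and its $l_0$ cost is $\|A\|_{0,0}=\sum_i\|A_i\|_0$.

The signal is $x=\mu\mathbf 1_S$ with $|S|=K<N$. We absorb the amplitude into $A$ and take $\mu=1$. Strategies may be randomized, and their error probability is $\max_S\Pr(\hat S\ne S)$. Bounds on cost and energy must hold for every realization. A strategy has *power* $P$ if
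$$\textstyle\sum_i\|A_i\|_2^2\le PMN/K .$$
The column constraint $\|A_i\|_2\le\tau$ of [1] implies this with $P=K\tau^2/M$. The *rate* is $\ln\binom NK/M$.

For a random variable $V$ put
$$J(V)=I(V;V+Z)=h(V+Z)-h(Z),$$
and let $J(V|U)$ be the conditional version. A *design* consists of a finitely valued *row type* $U$ and variables $X_1,\dots,X_K$ that are i.i.d. given $U$. Write $X=X_1$ and $V=X_1+\dots+X_K$. The design has *load* $K\Pr(X\ne0)$, *power* $K\mathbb EX^2$ and *information* $J(V|U)$. Define
$$\Lambda_K(R,P)=\inf\{K\Pr(X\neq0):\ K\mathbb EX^2\le P,\ J(V|U)\ge R\}. \tag{2}$$
This function is non-decreasing in $R$ and non-increasing in $P$. It is jointly convex, because designs can be mixed. Gaussian $X$ shows that $\Lambda_K\le K$ for $R\le C(P)$. For $R>C(P)$ there is no admissible design and $\Lambda_K=\infty$.

## III. Main Results

The first theorem identifies the optimal cost.

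**Theorem 1.**

(a) *For all $N,K,M,P$, a non-adaptive strategy with power $P$ and error probability at most $\epsilon$ has $l_0$ cost at least*
$$\frac{NM}{K}\,\Lambda_K(R_\epsilon,P),\qquad R_\epsilon=\frac{(1-\epsilon)\ln\binom NK-\ln2}{M}-\sqrt{\frac{PK}{N}} .$$

(b) *Fix $P>0$, $\theta\in[0,1)$ and $R$ such that*
$$0<R<C(P),\qquad R<\frac P2\cdot\frac{1-\sqrt\theta}{1+\sqrt\theta}. \tag{3}$$
*Let $N\to\infty$ with $\ln K/\ln N\to\theta$ and rate tending to $R$. The least $l_0$ cost of non-adaptive sensing with power $P$ and vanishing error probability is*
$$(1+o(1))\,\frac{\Lambda_K(R,P)}{R}\,N\ln\frac NK .$$
*It is attained by matrices in which every column satisfies $\|A_i\|_2^2\le PM/K$ and $\|A_i\|_0\le(1+o(1))\Lambda_K(R,P)M/K$.*

The second condition in (3) follows from the first when $\theta=0$, and hence for every fixed $K$. For each $\theta<1$ it also follows from the first once $P$ is large enough.

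*Proof Sketch:* The empirical distributions of the rows of any matrix form a design, and Fano's inequality bounds its information from below. Conversely, we draw a matrix from a nearly optimal design. Supports close to the truth are excluded by expansion, and distant supports by an information-density bound.

The second theorem evaluates the constant near capacity.

**Theorem 2.** *Fix $P>0$. Put $\gamma=P/(1+P)$ and $\Lambda=\Lambda_K(C(P)-\Delta,P)$.*

(a) *For all $K\ge1$ and $0<\Delta\le C(P)/2$, with constants depending only on $P$,*
$$\Lambda=\Theta\big(\min\{K,\Delta^{-1/2}\}\big).$$

(b) *If $K\to\infty$ and $K^{-6}\ll\Delta\ll1$, then*
$$\frac1\Lambda=(1+o(1))\left(\frac3K+\frac{\sqrt{48\Delta}}{\gamma^2}\right).$$

(c) *Fix an integer $j\ge1$. If $K\to\infty$ and $K^{-4j-2}\ll\Delta\ll K^{-4j+2}$, then*
$$\frac\Lambda K\to1-w_j,\qquad w_j=\frac{2\cdot4\cdots(2j)}{3\cdot5\cdots(2j+1)} .$$

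By Theorem 1, $\Lambda/K$ is the optimal fraction of non-zero entries.

*Proof Sketch:* The entries of an arbitrary matrix obey no bounds on higher moments, so the lower bounds use bounded trigonometric test functions in place of moments. Ternary entries and perturbed Gauss–Hermite distributions attain these bounds.

**Corollary 1.** *In the setting of Theorem 1(b), the least $l_0$ cost of adaptive sensing with power $P$ and vanishing error probability is $(1+o(1))N$, and three rounds suffice. Adaptivity therefore saves a factor $(1+o(1))\Lambda_K(R,P)R^{-1}\ln(N/K)$.*

## IV. Proofs of Theorems 1 and 2

### A. Preliminary Results

We use two standard facts. First, $J(aV)\ge J(V)$ for $a\ge1$. Second, $C(\operatorname{Var}V)-J(V)$ is the relative entropy of $V+Z$ from the Gaussian with the same mean and variance. Part (i) of the next lemma is a simple case of the Wasserstein continuity of entropy [14].

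**Lemma 1.**

(i) *For finitely valued $V,V'$, we have $|J(V|U)-J(V'|U)|\le\sqrt{\mathbb E(V-V')^2}$.*

(ii) *If $\mathbb E\operatorname{Var}(V|U)\le P$ and $\Pr(V\ne V')\le p\le\frac12$, then $J(V|U)\le J(V'|U)+H(p)+pC(P/p)$.*

(iii) *In a design, $J(X_1+\dots+X_l|U)\ge\frac lKJ(V|U)$ for $l\le K$.*

*Proof.* (i) Condition on $U$ and let $Y_s=V'+s(V-V')+Z$ have density $f_s$. Differentiation and integration by parts give
$$\tfrac{d}{ds}h(Y_s)=-\mathbb E\big[(V-V')(f_s'/f_s)(Y_s)\big]=\mathbb E\big[(V-V')\,\mathbb E[Z|Y_s]\big].$$
Apply Cauchy–Schwarz, integrate over $s\in[0,1]$, and average over $U$.

(ii) The error term increases with $p$, so assume $p=\Pr(V\neq V')$. Let $F$ be the indicator of this event. Then $J(V|U)\le H(p)+J(V|U,F)$. The event $F=0$ contributes at most $J(V'|U,F)\le J(V'|U)$. The event $F=1$ contributes at most $pC(P/p)$, because $\mathbb E[(V-\mathbb E[V|U])^2\mid F=1]\le P/p$.

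(iii) The $l$-th increment of the left side is $I(X_1;X_1+\dots+X_l+Z|U)$. By data processing it does not increase with $l$. ∎

Let $\mathrm{He}_k(y)=\mathbb E(y+iZ)^k$ be the monic Hermite polynomial, so that $\mathbb E\,\mathrm{He}_k(Z)^2=k!$.

**Lemma 2.** *Fix $P>0$ and an even $k\ge4$. Consider designs with one row type and power $P$ in which $X$ is symmetric, $|X|\le a$, and the cumulants of $V$ of orders $3,\dots,k-1$ vanish. Let $\kappa$ be the $k$-th cumulant of $V$. As $a\to0$, uniformly over $K$ and these designs, $\kappa=O(a^{k-2})$ and*
$$\sqrt{C(P)-J(V)}\le\frac{(1+o(1))\,|\kappa|}{\sqrt{2\cdot k!}\,(1+P)^{k/2}}+O(a^k).$$

*Proof.* For complex $|\zeta|\le1/a$, symmetry gives
$$|\mathbb Ee^{\zeta X}-1|\le(\cosh1-1)|\zeta|^2\mathbb EX^2<0.55 .$$
So $K\ln\mathbb Ee^{\zeta X}$ is analytic, even and $O(a^{-2})$ on this disc. By Cauchy's estimates its $n$-th Taylor coefficient is $O(a^{n-2})$, uniformly in $n$. This bounds $\kappa$.

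Put $b=a^{-1/4}$. On exponentiating and using $2k-4\ge k$, we get for $|\zeta|\le2b$
$$r(\zeta):=e^{-P\zeta^2/2}\,\mathbb Ee^{\zeta V}=1+\frac{\kappa\zeta^k}{k!}+O\big(a^k(1+|\zeta|)^{2k}\big).$$
Let $\sigma^2=1+P$, and let $f$ be the density of $(V+Z)/\sigma$. Its moment generating function is $e^{\zeta^2/2}r(\zeta/\sigma)$. Inversion along $\operatorname{Re}\zeta=y$ gives
$$f(y)/\varphi(y)=\mathbb E\,r\big((y+iZ)/\sigma\big).$$
We have $|r((y+it)/\sigma)|\le e^{\gamma t^2/2}r(y/\sigma)$ and $\gamma<1$. Hence for $|y|\le b$ the event $|Z|>b$ contributes $O(e^{-cb^2})$ for some $c>0$, and
$$\frac{f(y)}{\varphi(y)}=1+\frac{\kappa\,\mathrm{He}_k(y)}{k!\,\sigma^k}+O\big(a^k(1+|y|)^{2k}\big).$$
The right side tends to $1$ uniformly on $|y|\le b$.

Now $C(P)-J(V)=\int\varphi\,\Phi(f/\varphi)$, where $\Phi(x)=x\ln x-x+1\sim(x-1)^2/2$ as $x\to1$. By Minkowski's inequality, the integral over $|y|\le b$ obeys the claimed bound. On $|y|>b$ the integrand is at most $f(y)(\ln\sigma+y^2/2)+\varphi(y)$, since $f\le\sigma\varphi(0)$. As $\int f(y)\cosh y\,dy=O(1)$, this part is $O(e^{-b/2})$. ∎

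The *ternary design* of load $\lambda\le K$ has $X=\pm\sqrt{P/\lambda}$ with probability $\lambda/(2K)$ each, and $X=0$ otherwise. The fourth cumulant of $V$ is $P^2(1/\lambda-3/K)$. As $\lambda\to\infty$, Lemma 2 gives
$$\sqrt{C(P)-J(V)}\le(1+o(1))\frac{\gamma^2}{\sqrt{48}}\left|\frac1\lambda-\frac3K\right|+O(\lambda^{-2}). \tag{4}$$

**Lemma 3.** *For $0<R<C(P)$ there are positive constants $c_1(R,P)$ and $c_2(P)$ such that, for every $K$,*
$$c_1\le\Lambda_K(R,P)\le\min\{K,\ c_2(C(P)-R)^{-1/2}\}.$$
*Moreover, $\Lambda_K$ is Lipschitz near $(R,P)$, uniformly in $K$.*

*Proof.* If an admissible design has load $\lambda\le\frac12$, Lemma 1(ii) with $V'=0$ gives $R\le H(\lambda)+\lambda C(P/\lambda)$. This bounds $\lambda$ away from zero. For the upper bound, take $\lambda=c_2(C(P)-R)^{-1/2}$ with $c_2$ large. Use (4) if $\lambda\le K$, and Gaussian $X$ otherwise.

By monotonicity, the convex functions $\Lambda_K$ are now uniformly bounded on a neighbourhood of $(R,P)$. They are therefore uniformly Lipschitz on a smaller one. ∎

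Consider a design with one row type and power $Q$, and let $v=\operatorname{Var}V\le Q$. Define its *deficit* to be
$$C(P)+C'(P)(Q-P)-J(V).$$
This is the sum of three non-negative terms:
$$[C(P)+C'(P)(Q-P)-C(Q)]+[C(Q)-C(v)]+[C(v)-J(V)]. \tag{5}$$

We also recall Gauss–Hermite quadrature [15]. There is a symmetric variable $\xi_0$, with positive mass exactly at the $2j+1$ zeros of $\mathrm{He}_{2j+1}$, whose moments agree with those of $Z$ through order $4j+1$. Its mass at $0$ is $(2j+1)!/\mathrm{He}_{2j+1}'(0)^2=w_j$.

**Lemma 4.** *Take any sequence of designs with one row type, load $\lambda$ and deficit at most $\delta$, where $K\to\infty$ and $\delta\to0$.*

(i) $\displaystyle\frac1\lambda\le(1+o(1))\Big(\frac3K+\frac{\sqrt{48\delta}}{\gamma^2}\Big)$.

(ii) *If $\delta\ll K^{-4j+2}$, then $\Pr(X=0)\le w_j+o(1)$.*

*Proof.* If $\delta=0$ then $X$ is Gaussian and $\lambda=K$, so assume $\delta>0$. By (5), $Q\to P$ and $v\to P$. Also, $Y=V-\mathbb EV+Z$ has relative entropy at most $\delta$ from $\mathcal N(0,\sigma^2)$, where $\sigma^2=1+v$.

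Let $G$ be Gaussian with the mean and variance of $X$, and let $\psi,\psi_G$ be the characteristic functions of $X,G$. Then
$$(\psi(t)/\psi_G(t))^K=e^{\sigma^2t^2/2}\,\mathbb Ee^{itY}=:1+\rho(t).$$
Pinsker's inequality gives $\rho(t)=O(\sqrt\delta)$ on every fixed interval around $0$. By continuity from $t=0$, the ratio $\psi/\psi_G$ is the principal $K$-th root of $1+\rho$ there. Since $\mathbb EG^2=Q/K\to0$, we have $\psi_G\to1$. Therefore
$$K(\psi(t)-\psi_G(t))=\rho(t)+o(\sqrt\delta)=O(\sqrt\delta). \tag{6}$$

(i) Fix $t>0$. By (6) and $\mathbb EG^4\le3(Q/K)^2$, we have $K\mathbb E(1-\cos tX)\to t^2P/2$. The function $1-\cos tX$ vanishes when $X=0$, so Cauchy–Schwarz gives
$$2K\,\mathbb E(1-\cos tX)^2\ge(1-o(1))\frac{t^4P^2}{2\lambda}. \tag{7}$$
Next apply (6) to the identity $2(1-\cos u)^2=3-4\cos u+\cos2u$. Bounding the Gaussian term by $2(1-\cos u)^2\le u^4/2$, we obtain
$$2K\,\mathbb E(1-\cos tX)^2\le\frac{3t^4Q^2}{2K}+\mathbb Eg(Y)+o(\sqrt\delta), \tag{8}$$
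where
$$g(y)=e^{2\sigma^2t^2}\cos2ty-4e^{\sigma^2t^2/2}\cos ty+3 .$$

The bounded variable $g(\sigma Z)$ has mean zero. With $u=\sigma^2t^2$, its variance is
$$s^2=\cosh4u-8\cosh2u+16\cosh u-9=6u^4+O(u^6).$$
The variational inequality for relative entropy gives, for small $\beta>0$,
$$\beta\,\mathbb Eg(Y)\le\delta+\ln\mathbb Ee^{\beta g(\sigma Z)}=\delta+\beta^2s^2/2+O(\beta^3).$$
The choice $\beta=\sqrt{2\delta}/s$ yields $\mathbb Eg(Y)\le s\sqrt{2\delta}+O(\delta)$. With (7) and (8), this gives
$$\frac1\lambda\le(1+o(1))\left(\frac3K+\frac{2\sqrt2\,s}{t^4P^2}\sqrt\delta\right).$$
The coefficient of $\sqrt\delta$ converges along the sequence, and its limit tends to $\sqrt{48}/\gamma^2$ as $t\to0$. This proves (i).

(ii) Let $q(x)=\mathrm{He}_{2j+1}(x)/(x\,\mathrm{He}_{2j+1}'(0))$. This polynomial has degree $2j$, and $q(0)=1$. Quadrature gives $\mathbb Eq(Z)^2=\mathbb Eq(\xi_0)^2=w_j$. The function
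$$F(x)=q\big(\sqrt{K/P}\,\sin x\big)^2$$
is a non-negative trigonometric polynomial of degree $4j$. It has $F(0)=1$ and coefficients $O(K^{2j})$. By (6),
$$\Pr(X=0)\le\mathbb EF(X)=\mathbb EF(G)+O(K^{2j-1}\sqrt\delta).$$
The Gaussian $\sqrt{K/P}\,G$ has variance $v/P\to1$ and squared mean $(Q-v)/P\to0$. Dominated convergence gives $\mathbb EF(G)\to w_j$. ∎

### B. The Exact Cost of Non-adaptive Sensing

*Proof of Theorem 1(a).* Let $S$ be uniform, and fix a realization of the strategy whose average error is at most $\epsilon$. Generate $S$ by drawing $i_1,\dots,i_K$ independently and uniformly, and then enlarging $\{i_1,\dots,i_K\}$ uniformly to size $K$. Let $U$ be an independent uniform row index, and put
$$X_k=A(U,i_k),\qquad V'=\sum_{i\in S}A(U,i).$$
The $X_k$ form a design with power at most $P$ and load $K\|A\|_{0,0}/(NM)$. Fano's inequality and subadditivity of entropy give
$$(1-\epsilon)\ln\tbinom NK-\ln2\le I(S;y)\le M\,J(V'|U).$$

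Let $n_i$ count the occurrences of $i$ among $i_1,\dots,i_K$, and put $d_i=n_i-\mathbf 1_S(i)$. The vector $d$ is exchangeable and sums to zero, and
$$\mathbb E\|d\|_2^2=\mathbb E\textstyle\sum_in_i^2-K=K(K-1)/N .$$
Consequently
$$\mathbb E\,dd^{\mathsf T}=\frac{K(K-1)}{N(N-1)}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}N\Big)\preceq\frac{K^2}{N^2}I .$$
Since $V-V'=\sum_iA(U,i)d_i$, it follows that $\mathbb E(V-V')^2\le PK/N$. Lemma 1(i) gives $J(V|U)\ge R_\epsilon$, and the claim follows from (2). ∎

*Proof of Theorem 1(b).* Put $L=\ln(N/K)$ and $m=M/K$. Then $m\sim L/R\to\infty$. The lower bound follows from part (a) and Lemma 3, since $R_\epsilon\to R$.

For the construction, fix a small $\eta>0$. After the first sentence of Step 1, constants may depend on $\eta$, but never on $N$ or $K$.

*Step 1: the matrix.* By Lemma 3 there is a design with power at most $P-\eta$, information at least $R+3\eta$, and load at most $\lambda:=\Lambda_K(R,P)+O(\eta)$. By Carathéodory's theorem we may assume that it has at most four row types.

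Replace $X_k$ by zero whenever $|X_k|>B$ or $K\Pr(X\ne0|U)>B$. This changes $V$ with probability at most $P/B^2+\lambda/B$. By Lemma 1(ii), the information stays at least $R+2\eta$ if $B$ is a large constant. The power is then at least $2R$, so scaling up by a bounded factor makes it exactly $P-\eta$. After enlarging $B$,
$$|X|\le B,\qquad \Pr(X\ne0|U)\le B/K,\qquad\lambda+\eta\le B .$$

Assign $\lfloor M\Pr(U=u)\rfloor$ rows to type $u$, and leave the remaining rows zero. Under the law $\mathbb P_0$, all entries are independent and distributed according to their row type. Call a column *typical* if
$$(P-2\eta)m\le\|A_i\|_2^2\le Pm,\qquad\|A_i\|_0\le(\lambda+\eta)m .$$
The first quantity has mean $(P-\eta)m+O(1)$ and the second has mean at most $\lambda m$. Both have variance $O(m)$, so a column is typical with probability $1-o(1)$.

Our matrix has the law $\mathbb P$ obtained by conditioning every column to be typical. Its columns are independent, and each has density at most $2$ with respect to its $\mathbb P_0$ law. We decode by maximum likelihood and count ties as errors. The error probability is then the same for every $S$.

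Write a competing support as $(S\setminus T)\cup W$, where $T\subseteq S$, $W\cap S=\emptyset$ and $|T|=|W|=l$. Put $a_T=\sum_{i\in T}A_i$.

*Step 2: nearby supports.* We exclude $l<\alpha K$ for a small constant $\alpha\in(0,\frac12)$.

Fix $n\le2\alpha K$ columns and reveal them in order. Call a non-zero entry a *collision* if an earlier one of these columns is non-zero in the same row. The earlier columns occupy at most $Bmn$ rows. With $s=K/n$, the number $\nu$ of collisions in the next column therefore satisfies
$$\mathbb E[s^{\nu}\mid\text{earlier columns}]\le2\exp\big(sB^2mn/K\big)=2e^{B^2m}.$$
Let $\beta=\eta/(2B^2)$. There are at most $(e^{1+L}s)^n$ sets of $n$ columns. The probability that one of them has at least $\beta mn$ collisions is at most
$$\big(2e^{1+L+B^2m}s^{1-\beta m}\big)^n\le e^{-mn}.$$
The last inequality holds for small $\alpha$ and large $N$, because $s\ge1/(2\alpha)$ and $L\sim Rm$. The sum over $n\geq 1$ is $o(1)$.

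The number of non-zero entries that share a row is at most twice the number of collisions. Counting only rows with a single non-zero entry, we find that with probability $1-o(1)$,
$$\|a_W-a_T\|_2^2\ge2l(P-3\eta)m\qquad\text{for all }T,W\text{ with }l<\alpha K. \tag{9}$$

Gaussian tail bounds show that, with probability $1-o(1)$,
$$\max_{i\notin S}\langle z,A_i\rangle\le(1+\eta)\sqrt{2Pm\ln N},\qquad\max_{i\in S}\langle-z,A_i\rangle\le(\sqrt\theta+\eta)\sqrt{2Pm\ln N}.$$
Since $\ln N\sim Rm/(1-\theta)$, the second condition in (3) gives, for small $\eta$ and large $N$,
$$(1+\sqrt\theta+2\eta)\sqrt{2Pm\ln N}<(P-3\eta)m. \tag{10}$$
A competitor can win only if $\langle z,a_W-a_T\rangle\ge\frac12\|a_W-a_T\|_2^2$. By (9) and (10), no nearby competitor does.

*Step 3: distant supports.* Let $l\ge\alpha K$ and fix $T$. Let $f=\prod_nf_n$ be the $\mathbb P_0$ density of $\tilde y=a_T+z$, where $n$ now indexes the rows. Define
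$$\imath(a)=\sum_{n=1}^M\ln\frac{\varphi(\tilde y_n-a_n)}{f_n(\tilde y_n)},\qquad\Gamma=lm(R+\eta).$$
A competitor wins only if $\imath(a_W)\ge\imath(a_T)$. This requires $\imath(a_T)<\Gamma$ or $\imath(a_W)\ge\Gamma$. Under $\mathbb P_0$ the variable $e^{\imath(a_W)}$ has mean $1$, so $\mathbb P_0(\imath(a_W)\ge\Gamma)\le e^{-\Gamma}$.

By Lemma 1(iii), the $\mathbb P_0$ mean of $\imath(a_T)$ is at least $lm(R+2\eta)-O(1)$. Its independent summands are $\chi_n-z_n^2/2$, where $\chi_n=\ln(\varphi(0)/f_n(\tilde y_n))\ge0$. Each $f_n$ has variance at most $1+B^3$, so Cauchy–Schwarz gives
$$\mathbb E_0e^{\chi_n/2}=\sqrt{\varphi(0)}\int\sqrt{f_n}\le\sqrt{\pi\varphi(0)(2+B^3)} .$$
The summands are thus uniformly sub-exponential. Since $lm\ge\alpha M$, Bernstein's inequality gives $\mathbb P_0(\imath(a_T)<\Gamma)\le e^{-cM}$ for a constant $c>0$.

Each of these events involves at most $2K$ columns. Hence the $\mathbb P$ probability that a distant competitor wins is at most
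$$4^K\sum_{\alpha K\le l\le K}\binom Kl\left(e^{-cM}+\binom Nle^{-lm(R+\eta)}\right).$$
This tends to zero, because $K=o(M)$ and $\ln\binom Nl\le l(L+\ln(e/\alpha))=lm(R+o(1))$.

The error probability therefore vanishes for each small $\eta$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### C. The Cost Near Capacity

*Proof of Theorem 2.*

*Lower bounds.* Take a design admissible for $(C(P)-\Delta,P)$. Let $\lambda_u$ and $\delta_u$ be its load and deficit given $U=u$. The definition of the deficit gives $\mathbb E\delta_U\le\Delta$.

Let $K\to\infty$ and $\Delta\to0$. The event $\delta_U\le\sqrt\Delta$ has probability $1-o(1)$, and the conditional mean of $\delta_U$ on it is at most $\Delta$. Lemma 4(i) holds uniformly over these row types, since it holds along every sequence. The function $\delta\mapsto(3/K+\sqrt{48\delta}/\gamma^2)^{-1}$ is convex and decreasing. Applying Jensen's inequality to the load $\mathbb E\lambda_U$ gives
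$$\Lambda\ge(1-o(1))\left(\frac3K+\frac{\sqrt{48\Delta}}{\gamma^2}\right)^{-1}. \tag{11}$$

If $\Delta\ll K^{-4j+2}$, choose $\delta$ with $\Delta\ll\delta\ll K^{-4j+2}$. Then $\Pr(\delta_U>\delta)\to0$, and Lemma 4(ii) gives $\Lambda/K\ge1-w_j-o(1)$.

*Part (a).* The upper bound is in Lemma 3. Suppose that $\Lambda/\min\{K,\Delta^{-1/2}\}\to0$ along some sequence. Since $\Lambda\ge c_1(C(P)/2,P)$, we must have $K\to\infty$ and $\Delta\to0$. This contradicts (11).

*Upper bound in (c).* Fix $\eta>0$. We construct a bounded symmetric $\xi$ with $\Pr(\xi=0)\ge w_j-\eta$ whose moments agree with those of $Z$ through order $4j+3$.

The variable $\xi_0^2$ takes distinct positive values $u_1,\dots,u_j$ with probabilities $p_1,\dots,p_j>0$, and is zero otherwise. Since $\mathrm{He}_{2j+1}^2$ is monic and vanishes at $\xi_0$,
$$\mathbb E\xi_0^{4j+2}=\mathbb EZ^{4j+2}-(2j+1)!\,.$$
The map $(p,u)\mapsto(\sum_ip_iu_i^n)_{n=1}^{2j}$ has an invertible Jacobian at this point. Indeed, a linear relation among its rows would give a non-zero polynomial of degree at most $2j$ with a zero at $0$ and double zeros at $u_1,\dots,u_j$.

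Add to the law of $\xi_0^2$ an atom of mass $cD^{-2j-1}$ at a large point $D$, where $0\le c\le2(2j+1)!$. The moments of orders $1,\dots,2j$ change by $O(1/D)$. By the inverse function theorem, they can be restored by an $O(1/D)$ change of $(p,u)$ that is continuous in $c$. Adjust the mass at zero to keep total mass one.

The moment of order $2j+1$ is now
$$\mathbb EZ^{4j+2}+c-(2j+1)!+O(1/D).$$
For large $D$, the intermediate value theorem gives a $c$ for which this equals $\mathbb EZ^{4j+2}$. Taking a square root with a random sign produces $\xi$.

Let $X=\sqrt{P/K}\,\xi$. Lemma 2 applies with $k=4j+4$ and $a=O(K^{-1/2})$. It gives
$$C(P)-J(V)=O(K^{-4j-2})=o(\Delta).$$
So the design is eventually admissible, and $\Lambda/K\le1-w_j+\eta$. Let $\eta\to0$.

*Upper bound in (b).* By passing to subsequences, we may treat two cases separately. If $\Delta<K^{-3}$, the claim is part (c) with $j=1$. If $\Delta\ge K^{-3}$, use the ternary design with
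$$\frac1\lambda=\frac3K+(1-\eta)\frac{\sqrt{48\Delta}}{\gamma^2}.$$
Then $\lambda^{-2}=O(K^{-2}+\Delta)=o(\sqrt\Delta)$. By (4), $\sqrt{C(P)-J(V)}\le(1-\eta+o(1))\sqrt\Delta$, so the design is eventually admissible. Let $\eta\to0$. ∎

### D. Comparison with Adaptive Sensing

*Proof of Corollary 1.* We use a block version of the narrowing strategy in [1]. Let $g=\lceil L^{2/3}\rceil$ and $a=\sqrt{(P-\eta)m}$, with $\eta$ small enough for (10).

In the first round, split the coordinates into $Kg$ nearly equal blocks. Measure each block with one row whose entries on that block equal $a$, and keep the $K$ blocks with the largest outputs. At most $K$ blocks meet $S$, and (10) implies
$$a>(1+\sqrt\theta+2\eta)\sqrt{2\ln N}.$$
By the Gaussian tail bounds of Step 2, all blocks meeting $S$ are kept with probability $1-o(1)$. The second round repeats this on the surviving coordinates and leaves $O(N/g^2)$ of them.

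In the third round, take the matrix of Theorem 1(b) with $M-2Kg=(1-o(1))M$ rows, and set the columns of the discarded coordinates to zero. If $S$ has survived, this does not change the outputs, so decoding succeeds with probability $1-o(1)$. The total cost is at most
$$N+O(N/g)+O(NL/g^2)=(1+o(1))N,$$
and the total energy is at most $(P-\eta)mN+O(mN/g)\le PmN$.

Conversely, suppose that the cost is at most $cN$ with $c<1$. Fix a set $S_0$ of size $K-1$ and run the strategy on $\mathbf 1_{S_0}$. At least $(1-c)N-K$ columns outside $S_0$ remain zero. For each such column $i$, the run on $S_0\cup\{i\}$ with the same noise and randomness is identical. Its output is correct for at most one $i$. Averaging over $i\notin S_0$ shows that the error probability is at least $1-c-o(1)$. ∎

### E. Discussion on Earlier Bounds and Ensembles

Theorem 2 of [1] concerns $N$ columns in $\Theta(\log N)$ dimensions whose norms are at most a constant times their minimum distance. Rescale that distance to $\sqrt{10\ln N}$. The union bound then gives vanishing error at bounded power and constant rate. Theorem 1(a) and Lemma 3 recover the $\Omega(N\log N)$ bound.

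The sparsified Gaussian design of [3], [4] is not optimal near capacity. In that design $X\sim\mathcal N(0,P/\lambda)$ with probability $\lambda/K$, and $X=0$ otherwise. The left side of (7) is then asymptotic to $3t^4P^2/(2\lambda)$. For $K^{-2}\ll\Delta\ll1$, the proof of Lemma 4(i) shows that this design needs load at least $(3-o(1))\Lambda$, while the ternary design attains $(1+o(1))\Lambda$.

## V. Conclusions

Under (3), the optimal non-adaptive $l_0$ cost is asymptotic to $\Lambda_K(R,P)R^{-1}N\ln(N/K)$, and the optimal adaptive cost is asymptotic to $N$. As the rate approaches capacity, the non-adaptive constant grows like $\Delta^{-1/2}$ until a constant fraction of the matrix is filled. For large $K$ that fraction then passes through the levels $1-w_j$.

The lower bound is non-asymptotic. It therefore also covers gaps that shrink with $N$, and every signal class that contains the equal-amplitude signals. The matching construction assumes equal amplitudes and a gap that is fixed as $N\to\infty$, and it uses exhaustive decoding. We have not shown that the second condition in (3) is necessary when $\theta>0$.
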